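\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\ind}{ind}
\newcommand{\Alt}{\mathsf{\Lambda}}
\newcommand{\Sym}{\mathsf{S}}
\newcommand{\Herm}{\mathsf{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\ii}{\mathrm{i}}

\title{Isotropy of matrix divergences via the twist condition}
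\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A matrix divergence is isotropic if it does not increase when both arguments are replaced by their sorted diagonal forms. Wang showed that this property reduces invariant nearness problems to problems on eigenvalues or singular values, and verified it for many divergences, one class at a time. We ask when isotropy is forced by invariance. We prove that an invariant divergence on a convex domain is isotropic whenever it satisfies the twist condition of optimal transport. For complex Hermitian matrices it suffices that the mixed Hessian be nowhere singular; for real symmetric matrices it does not. When both conditions hold, the critical points of an invariant nearness problem, and their Morse indices, are determined by its diagonal restriction. We also give two exact criteria. An invariant Calabi diastasis on a matrix ball satisfies the isotropy inequality if and only if it is nonnegative. A loss function satisfies it under all invariant random sketches if and only if it is submodular along parallel lines.
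\end{abstract}

\maketitle

\section{Introduction}

Let $D$ be a divergence on a set $\Omega$ of matrices, invariant under the unitary or orthogonal transformations that bring a matrix $A$ to its sorted diagonal form $A_+$. Following Wang \cite{Wang}, we call $D$ \emph{isotropic} if
\begin{equation}\label{eq:iso}
D(A_+,B_+)\le D(A,B)\qquad\text{for all }A,B\in\Omega.
\end{equation}
This inequality reduces the minimization of $D(A,X)$ or $D(X,A)$ over any invariant set to a problem on vectors. In \cite{Wang} it is established for Bregman and Jensen divergences, certain Calabi diastases, and three further divergences, each time by applying a trace or majorization inequality to an explicit formula. This article asks what these examples have in common: which invariant divergences are isotropic for a reason that does not depend on a formula?

The Bures--Wasserstein divergence shows what to look for. Let $A$ be diagonal with distinct entries, and let $Y$ minimize $D_{\mathsf{BW}}(A,\cdot)$ among the matrices with a prescribed spectrum. The first-order condition says that the gradient in the \emph{first} argument,
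\[
\nabla_1D_{\mathsf{BW}}(A,Y)=I-T,\qquad T\succ0,\quad TAT=Y,
\]
is diagonal. Conjugating $Y$ by a diagonal sign matrix therefore leaves this gradient unchanged. Since the gradient determines $Y$, the matrix $Y$ is diagonal.

Apart from invariance, we used only the injectivity of $Y\mapsto\nabla_1D(A,Y)$. This is the \emph{twist condition} on cost functions in optimal transport \cite{MTW}. It contains no inequality, so it appears to say nothing about the order of the diagonal entries of $Y$. We will see that the order is fixed by topology.

\subsection{The twist criterion}

Our main result concerns the seven matrix spaces of \cite{Wang}. For the complex singular value, Autonne--Takagi, and complex Youla decompositions, invariance is understood to include complex conjugation. For real square and real skew-symmetric matrices, the last singular value carries the sign of the determinant or Pfaffian.

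\begin{theorem}[Twist criterion, informally]\label{thm:intro}
Let $D$ be an invariant divergence on a convex domain.
\begin{enumerate}[\normalfont(i)]
\item If $D$ satisfies the twist condition, then $D$ is isotropic.
\item On complex Hermitian and real skew-symmetric matrices, $D$ is isotropic as soon as its mixed Hessian $\nabla_2\nabla_1D$ is everywhere invertible.
\item Statement (ii) is false on real symmetric matrices.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:twist}. It uses no convexity of $D$ and no majorization.

\subsection{Classes of isotropic divergences}

Table~\ref{tab:twist} shows that every divergence listed in \cite{Wang} satisfies the twist condition, except for the general diastasis $C_f$.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
divergence & $D(X,Y)$ & $\nabla_1D(X,Y)$\\\hline
Bregman & $-\langle\nabla\varphi(Y),X\rangle$ & $-\nabla\varphi(Y)$\\
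Jensen & $-\varphi\bigl(\frac{X+Y}2\bigr)$ & $-\frac12\nabla\varphi\bigl(\frac{X+Y}2\bigr)$\\
Bures--Wasserstein & $-2\tr(X^{1/2}YX^{1/2})^{1/2}$ & $-T$, where $T\succ0$, $TXT=Y$\\
quantum $q$, Hellinger ($q=\frac12$) & $-\frac1{1-q}\tr X^qY^{1-q}$ & $-\frac1{1-q}E_X(Y^{1-q})$\\
bosonic $C_{\mathsf B}$ & $\log|\det(I-X^*Y)|$ & $-Y(I-X^*Y)^{-1}$\\
fermionic $C_{\mathsf F}$ & $-\log|\det(I+X^*Y)|$ & $-Y(I+X^*Y)^{-1}$
\end{tabular}
\medskip
\caption{Twisted divergences. Terms of $D$ that involve only one argument are omitted, and $E_X$ is the derivative of $X\mapsto X^q$.}
\label{tab:twist}
\end{table}

Section~\ref{sec:classes} contains three further results.
\begin{enumerate}[\normalfont(i)]
\item Every continuous invariant function that is submodular along parallel lines satisfies \eqref{eq:iso}. This is a matrix form of Lorentz's rearrangement inequality \cite{Lorentz}.
\item The same condition characterizes the loss functions whose averages over invariant random sketches always satisfy \eqref{eq:iso}. Sliced Wasserstein distances between centered Gaussians are an example.
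\item An invariant diastasis on a matrix ball satisfies \eqref{eq:iso} if and only if it is nonnegative. For $C_f$, the exact condition is $\Re f(z)\le f(|z|)$, in place of the nonnegativity of all Taylor coefficients assumed in \cite{Wang}.
\end{enumerate}

\subsection{Critical points of nearness problems}

Isotropy locates a global minimizer but does not exclude other local minimizers. In Section~\ref{sec:critical} we show that, for a twisted divergence and generic data, the matrix problem and the vector problem have the same local minimizers. If the mixed Hessian is also invertible, we obtain all critical points together with their Morse indices.

Earlier results of this kind concern objectives of a special form. For the Euclidean distance, the Morse theory of orbits is classical \cite{BS,DKV}, and critical points on invariant sets were transferred to the diagonal in \cite{DLT,BD}. For objectives $\varphi(X-A)$ with $\varphi$ strictly convex or strictly Schur-convex, and not necessarily smooth, local minimizers are described in \cite{MRSt,JS,MRSo}. Spectral functions of products are treated in \cite{Yue}. The first step of our argument is a form of the commutation principle of \cite{RSS,GJ}, and the variational treatment of two ellipsoids in \cite{SSZ} is a forerunner of Lemma~\ref{lem:diag}. We have not found the twist criterion or the two exact criteria in the literature.

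\subsection*{Notations and conventions}
For $\F=\R$ or $\C$, we write $\Herm(\F^n)$, $\Sym(\F^n)$, and $\Alt(\F^n)$ for the Hermitian, symmetric, and skew-symmetric matrices. In $\F^{m\times n}$ we assume $m\ge n$. The inner product is $\langle X,Y\rangle=\Re\tr X^*Y$, and $D_{\mathsf F}(X,Y)=\frac12\|X-Y\|^2$. For a matrix space $\p$ and $0<\mu\le\infty$, let $\p_{<\mu}=\{X\in\p:\|X\|_{\mathsf{op}}^2<\mu\}$.

As in \cite{Wang}, a \emph{divergence} is a nonnegative $C^2$ function on $\Omega\times\Omega$ that vanishes exactly when its arguments are equal and satisfies $D(X,X+H)=\frac12g_X(H,H)+o(\|H\|^2)$ with $g_X$ positive definite.

\section{Lie-theoretic background}\label{sec:lie}

Let $\p$ be one of the spaces in Table~\ref{tab:spaces}. The group $\K$ acts on it isometrically, by conjugation, two-sided multiplication, or congruence. We denote its Lie algebra by $\fk$.

For a vector $v$ of length $n$, let $\Delta(v)$ be $\diag(v)$, padded with zero rows in the rectangular cases. In the skew-symmetric cases, let $\Delta(v)=\diag(v)\otimes\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Put $\fa=\Delta(\R^n)$. The \emph{roots} are the linear forms $\alpha$ on $\fa$ listed in the table, and
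\[
\fa_+=\{X\in\fa:\alpha(X)\ge0\text{ for every root }\alpha\}.
\]
An element of $\fa$ is \emph{regular} if no root vanishes on it.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|c|c|c}
$\p$ & $\K$ & $v_i-v_j$ & $v_i+v_j$ & $v_i$\\\hline
$\Herm(\R^n)$ & $\mathrm O(n)$ & 1 & -- & --\\
$\Herm(\C^n)$ & $\mathrm U(n)$ & 2 & -- & --\\
$\R^{m\times n}$, $m>n$ & $\mathrm O(m)\times\mathrm O(n)$ & 1 & 1 & $m-n$\\
$\R^{n\times n}$ & $\mathrm S(\mathrm O(n)\times\mathrm O(n))$ & 1 & 1 & --\\
$\C^{m\times n}$ & $\mathrm U(m)\times\mathrm U(n)$ & 2 & 2 & $2(m-n)+1$\\
$\Sym(\C^n)$ & $\mathrm U(n)$ & 1 & 1 & 1\\
$\Alt(\R^{2n})$ & $\mathrm{SO}(2n)$ & 2 & 2 & --\\
$\Alt(\C^{2n})$ & $\mathrm U(2n)$ & 4 & 4 & 1
\end{tabular}
\medskip
\caption{Multiplicities $m_\alpha$ of the positive roots, where $i<j$. Proportional roots are merged, and a dash means that the form is not a root.}
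\label{tab:spaces}
\end{table}

We depart from \cite{Wang} in two respects. First, on $\R^{n\times n}$ and $\Alt(\R^{2n})$ our group preserves the determinant and the Pfaffian, so $\fa_+$ is given by $v_1\ge\dots\ge v_{n-1}\ge|v_n|$. We refer to the choice in \cite{Wang}, with the full orthogonal groups and $v_n\ge0$, as the \emph{unsigned convention}.

Second, on $\C^{m\times n}$, $\Sym(\C^n)$, and $\Alt(\C^{2n})$ we let $\widetilde\K$ be the group generated by $\K$ and $X\mapsto\overline X$. In the other cases $\widetilde\K=\K$. The two groups have the same orbits. A function $F$ of two matrices is \emph{invariant} if $F(U\cdot X,U\cdot Y)=F(X,Y)$ for all $U\in\widetilde\K$. All examples in \cite{Wang} have this property.

We need three facts. The first two are the standard Weyl chamber and root space decompositions \cite[Chapter~VII]{Helgason}.
\begin{enumerate}[\normalfont(F1)]
\item Each orbit $\K\cdot X$ meets $\fa$ in a finite set. It meets $\fa_+$ in a single point $X_+=\Delta(\rho(X))$, which depends continuously on $X$, and it meets $-\fa_+$ in a single point $X_-$. The reflection $s_\alpha$ of $\fa$ in $\ker\alpha$ is induced by an element of $\K$.
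\item There are an orthogonal decomposition $\fa^\perp=\bigoplus_\alpha\p_\alpha$, with $\dim\p_\alpha=m_\alpha$, and a linear map $\fa^\perp\to\fk$, $H\mapsto\xi_H$, such that
\[
\xi_H\cdot X=\alpha(X)H\qquad\text{for }H\in\p_\alpha,\ X\in\fa.
\]
The tangent space of the orbit at $X\in\fa$ is $\fk\cdot X=\bigoplus_{\alpha(X)\ne0}\p_\alpha$.
\item There is a compact subgroup $\Gamma\subseteq\widetilde\K$ whose fixed space is $\fa$. On $\Herm(\C^n)$ and $\Alt(\R^{2n})$ it can be chosen connected, and we choose it so.
\end{enumerate}
For (F3), take the maximal tori $\mathrm U(1)^n$ and $\mathrm{SO}(2)^n$ in the two cases named. Otherwise, take the diagonal sign changes that fix $\fa$ pointwise, together with $X\mapsto\overline X$ over $\C$.

Throughout, $\Omega\subseteq\p$ is nonempty, open, convex, and $\K$-invariant.

\section{Isotropy via the twist condition}\label{sec:twist}

\subsection{Diagonalization}

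\begin{definition}
Let $F\in C^2(\Omega\times\Omega)$. Its \emph{mixed Hessian} $M(X,Y):\p\to\p$ is the derivative of $Y\mapsto\nabla_1F(X,Y)$. We call $F$ \emph{twisted} if this map is injective for every $X$, and \emph{nondegenerate} if $M(X,Y)$ is invertible for all $X,Y$. We call $F$ \emph{admissible} if it is twisted, or if it is nondegenerate and $\p=\Herm(\C^n)$ or $\Alt(\R^{2n})$.
\end{definition}

\begin{lemma}\label{lem:diag}
Let $F$ be invariant and admissible, let $A\in\Omega\cap\fa$ be regular, and let $B\in\Omega$. The critical points of $F(A,\cdot)$ on $\K\cdot B$ are exactly the points of $(\K\cdot B)\cap\fa$. At such a point $X$, the Hessian is
\begin{equation}\label{eq:hess}
(\xi\cdot X,\eta\cdot X)\longmapsto-\langle\xi\cdot A,\,M(A,X)(\eta\cdot X)\rangle,\qquad\xi,\eta\in\fk.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $F(e^{t\xi}\cdot A,e^{t\xi}\cdot Y)=F(A,Y)$ gives
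\begin{equation}\label{eq:noether}
\langle\nabla_2F(A,Y),\xi\cdot Y\rangle=-\langle\nabla_1F(A,Y),\xi\cdot A\rangle.
\end{equation}
Since $\fk\cdot A=\fa^\perp$, the point $Y$ is critical on its orbit if and only if $\nabla_1F(A,Y)\in\fa$. Invariance also gives
\[
\nabla_1F(A,\gamma\cdot Y)=\gamma\cdot\nabla_1F(A,Y)\qquad\text{for }\gamma\in\Gamma.
\]
By (F3), $Y$ is therefore critical if and only if $\nabla_1F(A,\cdot)$ is constant on $\Gamma\cdot Y$.

This holds when $Y\in\fa$, since then $\Gamma\cdot Y=\{Y\}$. Conversely, suppose that it holds. If $F$ is twisted, then $\Gamma\cdot Y=\{Y\}$. In the other admissible case, the fibers of $\nabla_1F(A,\cdot)$ are discrete and $\Gamma\cdot Y$ is connected, so again $\Gamma\cdot Y=\{Y\}$. Thus $Y\in\fa$.

Differentiating \eqref{eq:noether} at $Y=X$ in the direction $\eta\cdot X$ gives \eqref{eq:hess}.
\end{proof}

\subsection{Ordering}

To decide which critical point is the minimizer, we deform $D$ to the Frobenius divergence without moving the critical points.

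\begin{lemma}\label{lem:deform}
Let $D$ be an invariant divergence on $\Omega$. There is a family $(D_t)_{-1\le t\le1}$ of invariant $C^2$ functions on $\Omega\times\Omega$, continuous in the $C^2$ topology on compact sets, with $D_1=D$ and $D_{-1}=D_{\mathsf F}$. If $D$ is twisted, so is every $D_t$, and likewise for nondegeneracy.
\end{lemma}

\begin{proof}
The barycenter $O$ of an orbit in $\Omega$ lies in $\Omega$ and is fixed by $\widetilde\K$. For $0<t\le1$, let
\[
D_t(X,Y)=t^{-2}D\bigl(O+t(X-O),\,O+t(Y-O)\bigr).
\]
This function is invariant and inherits either property from $D$.

Both $D$ and its gradient vanish at $(O,O)$. Hence, as $t\downarrow0$, $D_t$ converges in $C^2$ on compact sets to the quadratic Taylor polynomial $D_0$ of $D$ at $(O,O)$. This is a positive semidefinite form in $(X-O,Y-O)$ that vanishes when $X=Y$, so it depends only on $X-Y$. Thus $D_0(X,Y)=\frac12g_O(X-Y,X-Y)$.

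For $-1\le t\le0$, let $D_t=(1+t)D_0-tD_{\mathsf F}$. These are invariant positive definite forms in $X-Y$, so they are twisted and nondegenerate.
\end{proof}

The next lemma is a special case of the homotopy invariance of critical groups \cite[Chapter~8]{MW}. We include a direct proof. The critical points are allowed to be degenerate.

\begin{lemma}\label{lem:cont}
Let $\mathcal O$ be a closed Riemannian manifold, and let $t\mapsto f_t\in C^2(\mathcal O)$ be continuous on a compact interval. If all $f_t$ have the same finite set of critical points, then they have the same local minimizers.
\end{lemma}

\begin{proof}
We may assume $\dim\mathcal O>0$. Fix a critical point $p$ and a small closed ball $\mathcal B$ of radius $2r$ around $p$ that contains no other critical point. Choose $\delta,L>0$ such that, for all $t$, we have $\|\nabla f_t\|\le L$ everywhere and $\|\nabla f_t\|\ge\delta$ at distances between $r$ and $2r$ from $p$. Let $\mathcal I$ be the set of $t$ for which $p$ is a local minimizer of $f_t$. We show that $\mathcal I$ is open and closed.

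Let $t\in\mathcal I$. As $p$ is an isolated critical point, it is a strict local minimizer. So $f_t>f_t(p)$ on a small sphere around $p$, and the same holds for $f_s$ when $s$ is near $t$. The minimum of $f_s$ on the enclosed ball is then attained at a critical point, which must be $p$. Thus $\mathcal I$ is open.

Again let $t\in\mathcal I$, and let $\mathcal N$ be the component of $\{f_t<f_t(p)+\delta r\}$ containing $p$. Let $\mathcal N'$ consist of the points of $\mathcal N$ whose trajectory under $-\nabla f_t$ converges to $p$. This set is forward invariant, and it is open because $p$ is asymptotically stable. Passing from distance $2r$ to distance $r$ lowers $f_t$ by at least $\delta r$ along a trajectory, so $\mathcal N'\subseteq\mathcal B$.

A trajectory starting in the closure of $\mathcal N'$ therefore stays in $\mathcal B$. Its limit points are critical, so it converges to $p$. Hence $\mathcal N'$ is also closed in $\mathcal N$, and $\mathcal N'=\mathcal N$. It follows that $f_t\ge f_t(p)$ on $\mathcal N$, which contains the open ball of radius $\delta r/L$ around $p$. This radius does not depend on $t$, so $\mathcal I$ is closed.
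\end{proof}

We can now prove the first two parts of Theorem~\ref{thm:intro}. For $X\in\fa$, put
\[
\ell(X)=\sum_{\alpha(X)<0}m_\alpha.
\]

\begin{theorem}[Twist criterion]\label{thm:main}
Let $D$ be an invariant admissible divergence on $\Omega$. Then
\begin{equation}\label{eq:two}
D(A_+,B_+)\le D(A,B)\le D(A_+,B_-)\qquad\text{for all }A,B\in\Omega.
\end{equation}
If $A\in\Omega\cap\fa_+$ is regular, then $B_+$ is the only local minimizer, and $B_-$ the only local maximizer, of $D(A,\cdot)$ on $\K\cdot B$.
\end{theorem}

\begin{proof}
Let $A\in\Omega\cap\fa_+$ be regular, and let $f_t$ be the restriction of $D_t(A,\cdot)$ to $\K\cdot B$. By Lemmas~\ref{lem:diag} and~\ref{lem:deform}, every $f_t$ has the finite critical set $(\K\cdot B)\cap\fa$. By Lemma~\ref{lem:cont}, applied to $f_t$ and $-f_t$, it suffices to find the local extrema for $D_{\mathsf F}$.

In that case $M=-I$. For $H=\sum_\alpha H_\alpha$ with $H_\alpha\in\p_\alpha$, the Hessian \eqref{eq:hess} takes the value
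\[
\sum_\alpha\alpha(A)\alpha(X)\|H_\alpha\|^2
\]
on the tangent vector $\xi_H\cdot X$. It is therefore nondegenerate on $\fk\cdot X$, with index $\ell(X)$. So $X$ is a local minimizer exactly when $X\in\fa_+$, and a local maximizer exactly when $X\in-\fa_+$.

As the orbit is compact, this proves \eqref{eq:two} for regular $A\in\fa_+$. The general case follows by continuity and invariance.
\end{proof}

Only (F1)--(F3) were used. In particular, nondegeneracy implies isotropy for the adjoint representation of every compact connected Lie group. Since \eqref{eq:iso} is unchanged when the arguments of $D$ are exchanged, the twist condition in either argument is enough.

The unsigned convention on $\R^{n\times n}$ and $\Alt(\R^{2n})$ requires one more comparison. An orbit of the larger group is the union of the $\K$-orbits of $\Delta(v)$ and $\Delta(v')$, where $v'$ is $v$ with its last entry negated. For an admissible divergence invariant under that group, Theorem~\ref{thm:main} reduces unsigned isotropy to
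\begin{equation}\label{eq:sign}
D(\Delta(u),\Delta(v))\le D(\Delta(u),\Delta(v'))\qquad\text{for }u,v\in\rho(\Omega),\quad u_n,v_n\ge0.
\end{equation}
Theorem~\ref{thm:lorentz} below gives \eqref{eq:sign} for a class that contains all Bregman and Jensen divergences. We do not know whether the twist condition alone implies it.

\subsection{Sharpness}

Invariance under conjugation cannot be omitted. On $\C^{1\times1}$, the divergence $\bigl|xe^{\ii|x|^2}-ye^{\ii|y|^2}\bigr|^2$ is $\K$-invariant, twisted, and nondegenerate. Its minimum over a circle $|y|=\mathrm{const}$ occurs at $\arg y=\arg x+|x|^2-|y|^2$, so it is not isotropic.

For the last part of Theorem~\ref{thm:intro}, identify $\Herm(\R^2)$ with $\R\times\C$ by
\begin{equation}\label{eq:coords}
(s,x)\longleftrightarrow\begin{bmatrix}s+\Re x&\Im x\\\Im x&s-\Re x\end{bmatrix}.
\end{equation}
The group $\mathrm O(2)$ rotates and reflects $x$, and $(s,x)_+=(s,|x|)$.

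\begin{proposition}\label{prop:real}
On a suitable convex domain in $\Herm(\R^2)$, there is a real-analytic, invariant, nondegenerate divergence that is not isotropic.
\end{proposition}

\begin{proof}
The entire function $f(z)=\int_0^z(1-e^{-w})w^{-1}\,dw$ is real on $\R$ and satisfies $(zf')'=e^{-z}$. It is nonconstant, and $f(r)=O(\log r)$ as $r\to+\infty$. By the Borel--Carath\'eodory theorem, there is $z_0$ with $\Re f(z_0)>f(|z_0|)$.

Choose $\tau>0$ with $e^{2\tau}>|z_0|$, and let $\Omega=\{(s,x):|s|<\tau,\ |x|<1\}$. For $X=(s,x)$, $Y=(t,y)$, and $u=s-t$, define $D(X,Y)=\kappa u^2+E(u,x,y)$, where
\[
E(u,x,y)=2u\bigl(1-e^{-|x|^2}\bigr)+f(|x|^2)+f(|y|^2)-2\Re f(e^ux\overline y).
\]
This function is invariant and vanishes when $X=Y$. With $w_a=y+a(x-y)$,
\[
E(0,x,y)=|x-y|^2\int_0^1\!\!\int_0^1\Re e^{-w_a\overline{w_b}}\,da\,db\ge c|x-y|^2,\qquad c=e^{-1}\cos1.
\]
Moreover, $\partial_uE(0,x,x)=0$. Taylor's theorem gives $E\ge c|x-y|^2-C|u||x-y|-Cu^2$ on $\Omega\times\Omega$ for some constant $C$. For large $\kappa$ we get $D\ge\frac c2(u^2+|x-y|^2)$, so $D$ is a divergence.

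In the $3\times3$ matrix of mixed partial derivatives, $\kappa$ occurs only in the $(s,t)$ entry, as $-2\kappa$. With $z=e^ux\overline y$, the complementary block is the form $(h,k)\mapsto-2e^u\Re(e^{-z}h\overline k)$. Its determinant $4e^{2u}|e^{-z}|^2$ is bounded away from zero, and all derivatives of $E$ are bounded. Hence $D$ is nondegenerate for large $\kappa$.

Finally, choose $X,Y\in\Omega$ with $z=z_0$. Then
\[
D(X,Y)-D(X_+,Y_+)=2f(|z_0|)-2\Re f(z_0)<0.\qedhere
\]
\end{proof}

\section{Classes of isotropic divergences}\label{sec:classes}

\subsection{Divergences in closed form}

In each row of Table~\ref{tab:twist}, the map $Y\mapsto\nabla_1D(X,Y)$ is a diffeomorphism onto its image.
\begin{enumerate}[\normalfont(i)]
\item For Bregman and Jensen divergences, this follows from the assumption $\nabla^2\varphi\succ0$ made in \cite{Wang}.
\item For the Bures--Wasserstein divergence, the inverse is $Y=TXT$.
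\item For the $q$-divergence with $0<q<1$, the operator $E_X$ is invertible. In an eigenbasis of $X$, it multiplies each entry by a positive divided difference of $t\mapsto t^q$.
\item For $C_{\mathsf B}$ and $C_{\mathsf F}$ on $\p_{<1}$, the equation $T=Y(I\mp X^*Y)^{-1}$ gives $I\pm X^*T=(I\mp X^*Y)^{-1}$, so $Y=T(I\pm X^*T)^{-1}$.
\end{enumerate}
All these divergences are thus twisted and nondegenerate.

\subsection{Submodular functions}

We call a continuous function $F$ of two vectors or matrices \emph{submodular along parallel lines}, or simply \emph{submodular}, if
\begin{equation}\label{eq:sub}
F(X,Y)+F(X+sH,Y+tH)\le F(X+sH,Y)+F(X,Y+tH)
\end{equation}
for all $X,Y,H$ and $s,t\ge0$ for which the terms are defined. When $F$ is $C^2$, the left side minus the right side equals
\[
\int_0^s\!\!\int_0^t\langle H,M(X+aH,Y+bH)H\rangle\,db\,da.
\]
So \eqref{eq:sub} then says that $\langle H,MH\rangle\le0$ everywhere.

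\begin{theorem}[Matrix Lorentz inequality]\label{thm:lorentz}
If $F$ is an invariant submodular function on $\Omega\times\Omega$, then
\[
F(A_+,B_+)\le F(A,B)\le F(A_+,B_-)\qquad\text{for all }A,B\in\Omega.
\]
The same statement holds in the unsigned convention.
\end{theorem}

\begin{proof}
Convolve $F$ in each variable with a radial mollifier of radius $\varepsilon$, and subtract $\varepsilon\langle X,Y\rangle$. The result is smooth and invariant on the convex domain $\{X:\operatorname{dist}(X,\p\setminus\Omega)>\varepsilon\}$, and it converges pointwise to $F$. We may therefore assume that $F$ is smooth and $\langle H,MH\rangle<0$ for $H\ne0$. Then \eqref{eq:sub} is strict when $s,t>0$ and $H\ne0$. Also
\[
\langle\nabla_1F(X,Y)-\nabla_1F(X,Y'),Y-Y'\rangle<0\qquad\text{for }Y\ne Y',
\]
so $F$ is twisted.

By continuity and invariance, we may assume that $A$ is in the interior of $\fa_+$. By Lemma~\ref{lem:diag}, the extrema of $F(A,\cdot)$ on $\K\cdot B$ lie in $\fa$. Let $Y\in\fa$ be a point of the orbit with $\alpha(Y)<0$. Then $s_\alpha A-A$ and $Y-s_\alpha Y$ are positive multiples of the same nonzero vector, so
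\[
F(A,s_\alpha Y)+F(s_\alpha A,Y)<F(s_\alpha A,s_\alpha Y)+F(A,Y).
\]
By invariance, this reads $F(A,s_\alpha Y)<F(A,Y)$. Hence no root is negative at a minimizer, and no root is positive at a maximizer.

In the unsigned convention, the larger group also induces the reflection $v_n\mapsto-v_n$, and the same argument applies to the form $v_n$.
\end{proof}

Let $\varphi$ be convex and invariant. The choices $F=-\langle X,Y\rangle$, $F=\varphi(X-Y)$, and $F=-\varphi(X+Y)$ give the inequalities of von Neumann, Lidskii--Mirsky, and Ky Fan. Bregman and Jensen divergences are submodular as well, since their mixed Hessians are negative multiples of $\nabla^2\varphi$.

\subsection{Sketched divergences}

Matrices are often compared through random linear measurements. For a continuous loss $d:\R^k\times\R^k\to\R$ and an affine map $L:\p\to\R^k$, let
\[
d_L(X,Y)=\int_{\widetilde\K}d\bigl(L(U\cdot X),L(U\cdot Y)\bigr)\,dU,
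\]
where $dU$ is the Haar probability measure.

\begin{theorem}[Isotropy under sketching]\label{thm:sketch}
The following are equivalent.
\begin{enumerate}[\normalfont(i)]
\item The loss $d$ is submodular.
\item The function $d_L$ satisfies \eqref{eq:iso} for every $\p$ and every $L$.
\item The function $d_L$ satisfies \eqref{eq:iso} for $\p=\Herm(\R^2)$ and every $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition \eqref{eq:sub} survives averaging and the application of one affine map to both arguments. So (i) implies (ii) by Theorem~\ref{thm:lorentz}, and (ii) contains (iii).

Assume (iii), and let $p,q,h\in\R^k$ and $\varepsilon>0$. In the coordinates \eqref{eq:coords}, take $L(s,x)=p+s(q-p)+(\Re x)h$, $A=(0,\varepsilon)$, and $B=(1,-\varepsilon)$. With $h_\theta=\varepsilon(\cos\theta)h$, inequality \eqref{eq:iso} becomes
\[
\int_0^{2\pi}\bigl[d(p+h_\theta,q+h_\theta)-d(p+h_\theta,q-h_\theta)\bigr]\,d\theta\le0.
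\]
Since $p$ and $q$ are arbitrary, every mollification of $d$ satisfies the same inequalities. For a smooth loss, the integral equals $2\pi\varepsilon^2\langle h,M(p,q)h\rangle+o(\varepsilon^2)$. The mollifications are therefore submodular, and so is their limit $d$.
\end{proof}

For example, let $p\ge1$. The $p$th power of the sliced $p$-Wasserstein distance between $\mathcal N(0,X)$ and $\mathcal N(0,Y)$ is a constant multiple of
\[
\int_{\|u\|=1}\bigl|(u^{\mathsf T}Xu)^{1/2}-(u^{\mathsf T}Yu)^{1/2}\bigr|^p\,du.
\]
It satisfies \eqref{eq:iso}, because the loss $|\max(s,0)^{1/2}-\max(t,0)^{1/2}|^p$ is submodular on $\R\times\R$. The same reasoning compares joint distribution functions.

\begin{corollary}\label{cor:concord}
Let $Z$ be a random element of $\p$ with a $\K$-invariant law, and let $a,b\in\R$. As $X$ ranges over $\K\cdot A$ and $Y$ over $\K\cdot B$, the probability
\[
\mathbb P\bigl(\langle Z,X\rangle\le a,\ \langle Z,Y\rangle\le b\bigr)
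\]
is largest at $(A_+,B_+)$ and smallest at $(A_+,B_-)$.
\end{corollary}

\begin{proof}
The law of $Z$ is a mixture of uniform measures on orbits, so it is $\widetilde\K$-invariant. If $\phi$ and $\psi$ are bounded, continuous, and nonincreasing, then $-\mathbb E[\phi(\langle Z,X\rangle)\psi(\langle Z,Y\rangle)]$ is invariant and submodular. Apply Theorem~\ref{thm:lorentz}, and let $\phi$ and $\psi$ decrease to the indicators of $(-\infty,a]$ and $(-\infty,b]$.
\end{proof}

For $Z=zz^{\mathsf T}$, positive definite $X,Y$, and $a,b>0$, this probability is the measure of the intersection of two centered ellipsoids. In that case, Schechtman, Schlumprecht, and Zinn \cite{SSZ} proved that the minimum occurs at some position with common axes.

\subsection{Calabi's diastases}

A diastasis \cite{Calabi} need not be twisted, as we will see in Section~\ref{sec:critical}. Here holomorphy takes the place of the twist condition.

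Let $\p=\C^{m\times n}$, $\Sym(\C^n)$, or $\Alt(\C^{2n})$, and let $\Omega=\p_{<\mu}$. An \emph{invariant kernel} is a function $Q$ on $\Omega\times\Omega$, holomorphic in $(X,\overline Y)$, such that $Q(X,X)>0$ and $Q(U\cdot X,U\cdot Y)=Q(X,Y)$ for $U\in\K$. We do not assume that $Q$ is positive definite. The diastasis of the potential $\log Q(X,X)$ is
\[
C_Q(X,Y)=\log\frac{Q(X,X)\,Q(Y,Y)}{|Q(X,Y)|^2}\in(-\infty,\infty].
\]

Every $\K$-invariant diastasis $C$ whose polarized potential $\Phi(X,\overline Y)$ is defined on all of $\Omega\times\Omega$ has this form. Indeed, take
\[
Q(X,Y)=\exp\bigl[\Phi(X,\overline Y)-\Phi(X,0)-\Phi(0,\overline Y)+\Phi(0,0)\bigr].
\]
Then $Q(X,X)=e^{C(X,0)}$ is invariant. Hence so is $Q$, which is determined by its values at $X=Y$.

For $X,Y\in\Omega$, let $z(X,Y)\in\C^n$ list the eigenvalues of $Y^*X$ in order of nonincreasing modulus. In the skew-symmetric case we halve all multiplicities. They are even, because
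\[
\det(tI-Y^*X)=\Pf(Y^*)^2\Pf\bigl(t(Y^*)^{-1}-X\bigr)^2
\]
for invertible $Y$, and the general case follows by continuity. Write $\mathbb D=\{w\in\C:|w|<\mu\}$. Moduli, products, exponentials, and logarithms of vectors are taken entrywise.

\begin{lemma}\label{lem:kernel}
For every invariant kernel $Q$, there is a symmetric holomorphic function $P$ on $\mathbb D^n$ such that $Q(X,Y)=P(z(X,Y))$.
\end{lemma}

\begin{proof}
As $\Omega\times\Omega$ is balanced, $Q$ is the sum of its homogeneous Taylor polynomials in $(X,\overline Y)$. Each of them is invariant under $\K$, hence under its complexification, which acts on $\overline Y$ by the dual representation. By the first fundamental theorem for general linear groups \cite[Chapter~5]{GW}, such invariants are spanned by complete contractions. Here these are, up to sign, products of the traces $\tr(Y^*X)^j$. So $Q(X,Y)$ depends only on the multiset $z(X,Y)$.

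The pair $(\Delta(u),\Delta(v))$ has eigenvalues $u\overline v$. Given $z\in\mathbb D^n$, choose $0<c<\sqrt\mu$ with $\max_i|z_i|/c<\sqrt\mu$, and set $P(z)=Q(\Delta(z/c),\Delta(c,\dots,c))$. This does not depend on $c$ and has the required properties.
\end{proof}

\begin{theorem}[Isotropy of diastases]\label{thm:calabi}
For an invariant kernel $Q$, the following are equivalent.
\begin{enumerate}[\normalfont(i)]
\item $C_Q\ge0$ on $\Omega\times\Omega$.
\item $|P(z)|\le P(|z|)$ for all $z\in\mathbb D^n$.
\item $C_Q(A_+,B_+)\le C_Q(A,B)$ for all $A,B\in\Omega$.
\end{enumerate}
In this case $\psi(t)=\log P(e^{2t})$ is convex, and for $u,v\in(0,\sqrt\mu)^n$,
\begin{equation}\label{eq:jensen}
C_Q(\Delta(u),\Delta(v))=\psi(\log u)+\psi(\log v)-2\psi\Bigl(\frac{\log u+\log v}2\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Given $z\in\mathbb D^n$, put $v_j=|z_j|^{1/2}$ and $u_j=v_je^{\ii\arg z_j}$. The matrices $X=\Delta(u)$ and $Y=\Delta(v)$ satisfy $X_+=Y_+$ and $Q(X,X)=Q(Y,Y)=P(|z|)>0$. Thus
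\[
C_Q(X,Y)=2\log\frac{P(|z|)}{|P(z)|},\qquad C_Q(X_+,Y_+)=0.
\]
So each of (i) and (iii) implies (ii).

Assume (ii). For $r\in[0,\mu)^n$, the number $P(r)$ is the maximum of $|P|$ on the torus $|z|=r$, and hence on the polydisc $|z|\le r$. Therefore $\psi$ is nondecreasing in each variable. It is convex by the three-lines theorem, applied to the bounded function $w\mapsto P(e^{2(1-w)s+2wt})$ on $0\le\Re w\le1$. Being also symmetric, $\psi$ is monotone under weak majorization.

Let $z=z(A,B)$. The inequalities of Weyl and Horn \cite[Theorems~3.3.2 and~3.3.4]{HJ} give
\[
\prod_{i\le j}|z_i|\le\prod_{i\le j}\rho_i(A)\rho_i(B),\qquad j=1,\dots,n.
\]
In the skew-symmetric case, use them with $2j$ factors and take square roots. When $B^*A$ is invertible, this says that $\log|z|$ is weakly majorized by $\log(\rho(A)\rho(B))$. Hence
\[
|Q(A,B)|\le P(|z|)\le P\bigl(\rho(A)\rho(B)\bigr)=Q(A_+,B_+).
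\]
By density, $|Q(A,B)|\le Q(A_+,B_+)$ for all $A,B$, which is (iii).

Formula \eqref{eq:jensen} follows from Lemma~\ref{lem:kernel}. Its right side is nonnegative by convexity, so $C_Q(A_+,B_+)\ge0$ for all $A,B$ by continuity. Together with (iii), this gives (i).
\end{proof}

Thus every invariant diastasis on $\p_{<\mu}$ that is a divergence is isotropic. Its reduced divergence is twice a Jensen divergence in the logarithms of the singular values.

\begin{corollary}\label{cor:f}
Let $f$ be holomorphic on $\mathbb D$ with real Taylor coefficients. Then
\[
C_f(X,Y)=\tr f(X^*X)+\tr f(Y^*Y)-2\Re\tr f(Y^*X)
\]
satisfies \eqref{eq:iso} on $\p_{<\mu}$ if and only if $\Re f(w)\le f(|w|)$ for all $w\in\mathbb D$.
\end{corollary}

\begin{proof}
Take $Q=\exp\tr f(Y^*X)$. Then $\log|P(z)|$ is a positive multiple of $\sum_i\Re f(z_i)$, so the stated condition implies Theorem~\ref{thm:calabi}(ii). For the converse, take $z=(w,0,\dots,0)$.
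\end{proof}

The condition holds for series with nonnegative coefficients and for $f(w)=\frac12\log(1+w)$, the two cases treated separately in \cite{Wang}.

\section{Critical points of nearness problems}\label{sec:critical}

An isotropic divergence can have local minimizers that the vector problem does not see. For $f(w)=w+w^3$ on $\C^{1\times1}$, the function
\[
C_f(1,e^{\ii\theta})=4-2\cos\theta-2\cos3\theta
\]
has local minima at $\cos\theta=-1/\sqrt6$ as well as at $\theta=0$. By Theorem~\ref{thm:main}, this $C_f$ is not twisted. We now show that admissible divergences have no such minimizers on any invariant set. We state the results for $D(A,X)$; for $D(X,A)$, exchange the arguments in the hypotheses.

\subsection{General invariant constraints}

\begin{theorem}[Transfer of critical points]\label{thm:morse}
Let $D$ be an invariant admissible divergence on $\Omega$, let $A\in\Omega\cap\fa_+$ be regular, and let $\mathcal S\subseteq\Omega$ be $\K$-invariant.
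\begin{enumerate}[\normalfont(i)]
\item The function $D(A,\cdot)$ has the same local minimizers on $\mathcal S$ and on $\mathcal S\cap\fa_+$.
\item Suppose also that $D$ is nondegenerate and $\mathcal S$ is a smooth embedded submanifold. Then $D(A,\cdot)$ has the same critical points on $\mathcal S$ and on $\mathcal S\cap\fa$. At each such point $X$, the two Hessians have the same nullity, and their indices satisfy
\[
\ind_{\mathcal S}(X)=\ind_{\mathcal S\cap\fa}(X)+\ell(X).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A local minimizer on $\mathcal S$ is a local minimizer on its orbit, so it lies in $\fa_+$ by Theorem~\ref{thm:main}. Conversely, let $X$ be a local minimizer on $\mathcal S\cap\fa_+$. If $Y\in\mathcal S$ is near $X$, then so is $Y_+$, and $D(A,Y)\ge D(A,Y_+)\ge D(A,X)$. This proves (i).

For (ii), note that $\mathcal S\cap\fa$ is the fixed set of the compact group $\Gamma$ in $\mathcal S$. Its components are therefore submanifolds, with tangent space $\mathcal T\cap\fa$ at $X$, where $\mathcal T=T_X\mathcal S$. Averaging over $\Gamma$ is the orthogonal projection onto $\fa$, so
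\begin{equation}\label{eq:split}
\mathcal T=(\mathcal T\cap\fa)\oplus(\mathcal T\cap\fa^\perp).
\end{equation}
By Lemma~\ref{lem:diag}, every critical point on $\mathcal S$ lies in $\fa$. For $X\in\mathcal S\cap\fa$, the gradient $N=\nabla_2D(A,X)$ is fixed by $\Gamma$ and hence lies in $\fa$. It is thus orthogonal to $\mathcal T$ if and only if it is orthogonal to $\mathcal T\cap\fa$. So the critical points agree.

Let $X$ be critical. We claim that $\mathcal T\cap\fa^\perp=\fk\cdot X$. Put $\mathcal V=\bigoplus_{\alpha(X)=0}\p_\alpha$ and let $H\in\mathcal V$. The group $e^{t\xi_H}$ fixes $X$, so it preserves $\mathcal T^\perp$, which contains $N$. Together with (F2), this gives $\xi_H\cdot N\in\mathcal T^\perp\cap\mathcal V$. Differentiating $\nabla_2D(e^{t\xi_H}\cdot A,X)=e^{t\xi_H}\cdot N$ gives
\[
\xi_H\cdot N=M(A,X)^{\mathsf T}(\xi_H\cdot A).
\]
As $A$ is regular and $M$ is invertible, the map $H\mapsto\xi_H\cdot N$ is injective on $\mathcal V$. Hence $\mathcal V\subseteq\mathcal T^\perp$. Since $\fa^\perp=\mathcal V\oplus\fk\cdot X$ and $\fk\cdot X\subseteq\mathcal T$, the claim follows.

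The Hessian on $\mathcal T$ is $\Gamma$-invariant, so it is block diagonal for \eqref{eq:split}. Its blocks are the Hessian on $\mathcal S\cap\fa$ and the Hessian \eqref{eq:hess} on the orbit. It remains to show that the latter is nondegenerate of index $\ell(X)$.

The operator $M(A,X)$ commutes with $\Gamma$, so it preserves $\fa^\perp=\fk\cdot A$. If $\eta\cdot X$ is in the kernel of \eqref{eq:hess}, then $M(A,X)(\eta\cdot X)$ lies in $\fa^\perp$ and is orthogonal to it, so $\eta\cdot X=0$. This argument applies to every $D_t$ in Lemma~\ref{lem:deform}. The index is therefore independent of $t$, and for $D_{\mathsf F}$ it equals $\ell(X)$.
\end{proof}

\subsection{Rank constraint}

Let $\p$ be a space in Table~\ref{tab:spaces} other than $\Herm(\F^n)$, let $\Omega=\p_{<\mu}$, and let $\beta$ be the multiplicity of the roots $v_i-v_j$. Let $\mathcal S_r$ be the manifold of those $X\in\Omega$ for which $\rho(X)$ has exactly $r$ nonzero entries. For the Frobenius norm on rectangular matrices, the following result is classical; see \cite{HS}.

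\begin{corollary}\label{cor:rank}
Let $D$ be an invariant, twisted, nondegenerate divergence such that $D(\Delta(u),\Delta(v))=\sum_id(u_i,v_i)$ on $\Omega\cap\fa$. Let $A=\Delta(\sigma)\in\Omega$ with $\sigma_1>\dots>\sigma_n>0$. For $I\subseteq\{1,\dots,n\}$, let $A_I$ be obtained from $A$ by setting $\sigma_i=0$ for $i\notin I$.

The critical points of $D(A,\cdot)$ on $\mathcal S_r$ are the $\binom nr$ matrices $A_I$ with $|I|=r$. They are nondegenerate, and
\[
\ind_{\mathcal S_r}(A_I)=\beta\cdot\#\{(i,j):i<j,\ i\notin I,\ j\in I\}.
\]
In particular, the truncation $A_{\{1,\dots,r\}}$ is the only local minimizer.
\end{corollary}

\begin{proof}
Taking constant vectors $u$ and $v$ shows that $d$ is a divergence on $(-\sqrt\mu,\sqrt\mu)$. At pairs in $\fa$, the invertible operator $M$ preserves $\fa$, so $\partial_1\partial_2d$ never vanishes. Since $\partial_2d(t,t)=0$, we have $\partial_2d(s,t)=0$ only for $s=t$, and there $\partial_2^2d>0$.

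The set $\mathcal S_r\cap\fa$ consists of the $\Delta(v)\in\Omega$ for which $v$ has support of size $r$. Its critical points are therefore the $A_I$, each with positive definite Hessian. The roots that are negative at $A_I$ are the $v_i-v_j$ with $i<j$, $i\notin I$, and $j\in I$. Now apply Theorem~\ref{thm:morse}.
\end{proof}

The corollary applies to the divergences $D_{\mathsf{GKL}}$, $C_{\mathsf B}$, and $C_{\mathsf F}$ of \cite{Wang}, with $\beta=1$, $1$, and $4$ respectively.

\section{Conclusion}

Invariance forces isotropy under either of two hypotheses: the gradient in one argument determines the other argument, or the divergence is a diastasis on a matrix ball. Together they account for the examples of \cite{Wang}, and neither requires a formula for the divergence. The first also controls local minimizers and, with an invertible mixed Hessian, all critical points.

We leave two questions open. One is whether the twist condition implies the sign comparison \eqref{eq:sign}. The other is whether the upper bound in Corollary~\ref{cor:concord} extends to three or more matrices.

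\subsection*{AI disclosure}
The results and text of this article were produced by an AI system.

\begin{thebibliography}{99}

\bibitem{BD}
A.~Bik and J.~Draisma.
A note on ED degrees of group-stable subvarieties in polar representations.
\emph{Israel J. Math.}, 228:353--377, 2018.

\bibitem{BS}
R.~Bott and H.~Samelson.
Applications of the theory of Morse to symmetric spaces.
\emph{Amer. J. Math.}, 80:964--1029, 1958.

\bibitem{Calabi}
E.~Calabi.
Isometric imbedding of complex manifolds.
\emph{Ann. of Math. (2)}, 58:1--23, 1953.

\bibitem{DLT}
D.~Drusvyatskiy, H.-L. Lee, and R.~R. Thomas.
Counting real critical points of the distance to orthogonally invariant matrix sets.
\emph{SIAM J. Matrix Anal. Appl.}, 36:1360--1380, 2015.

\bibitem{DKV}
J.~J. Duistermaat, J.~A.~C. Kolk, and V.~S. Varadarajan.
Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups.
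\emph{Compositio Math.}, 49:309--398, 1983.

\bibitem{GW}
R.~Goodman and N.~R. Wallach.
\emph{Symmetry, representations, and invariants}.
Springer, 2009.

\bibitem{GJ}
M.~S. Gowda and J.~Jeong.
Commutation principles in Euclidean Jordan algebras and normal decomposition systems.
\emph{SIAM J. Optim.}, 27:1390--1402, 2017.

\bibitem{Helgason}
S.~Helgason.
\emph{Differential geometry, Lie groups, and symmetric spaces}.
American Mathematical Society, 2001.

\bibitem{HS}
U.~Helmke and M.~A. Shayman.
Critical points of matrix least squares distance functions.
\emph{Linear Algebra Appl.}, 215:1--19, 1995.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\emph{Topics in matrix analysis}.
Cambridge University Press, 1991.

\bibitem{JS}
J.~Jeong and D.~Sossa.
Commutation principles for nonsmooth variational problems on Euclidean Jordan algebras.
arXiv:2403.09578, 2024.

\bibitem{Lorentz}
G.~G. Lorentz.
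An inequality for rearrangements.
\emph{Amer. Math. Monthly}, 60:176--179, 1953.

\bibitem{MTW}
X.-N. Ma, N.~S. Trudinger, and X.-J. Wang.
Regularity of potential functions of the optimal transportation problem.
\emph{Arch. Ration. Mech. Anal.}, 177:151--183, 2005.

\bibitem{MRSo}
P.~G. Massey, N.~B. Rios, and D.~Sossa.
Commutation principles for optimization problems involving strictly Schur-convex functions in Euclidean Jordan algebras.
arXiv:2504.19780, 2025.

\bibitem{MRSt}
P.~Massey, N.~B. Rios, and D.~Stojanoff.
Local Lidskii's theorems for unitarily invariant norms.
\emph{Linear Algebra Appl.}, 557:34--61, 2018.

\bibitem{MW}
J.~Mawhin and M.~Willem.
\emph{Critical point theory and Hamiltonian systems}.
Springer, 1989.

\bibitem{RSS}
H.~Ram\'irez, A.~Seeger, and D.~Sossa.
Commutation principle for variational problems on Euclidean Jordan algebras.
\emph{SIAM J. Optim.}, 23:687--694, 2013.

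\bibitem{SSZ}
G.~Schechtman, T.~Schlumprecht, and J.~Zinn.
On the Gaussian measure of the intersection.
\emph{Ann. Probab.}, 26:346--357, 1998.

\bibitem{Wang}
R.~T. Wang.
Matrix nearness problems via Lie algebra.
arXiv:2611.28046, 2026.

\bibitem{Yue}
M.-C. Yue.
A matrix generalization of the Hardy--Littlewood--P\'olya rearrangement inequality and its applications.
arXiv:2006.08144, 2020.

\end{thebibliography}
\end{document}
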